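\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Zz}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}

\title{Error accumulation and instability in the Gautschi cosine scheme\\ with a fixed number of Lanczos steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how Krylov errors accumulate when the Gautschi cosine scheme is applied to $\bm y''=-A\bm y+\bm g$ with symmetric positive definite $A$. Each time step of size $\delta$ uses $m$ Lanczos steps in exact arithmetic and has relative residual at most $\tol$. For $m\ge2$ and sufficiently small $\tol$, we determine the order of the worst-case exponential growth rate per step under the restriction $\delta\|A\|^{1/2}\le\tau$. It is $\tol$ if $\tau<\pi$ and $\sqrt{\tau\,\tol}$ if $\tau\ge\pi$. For $\tau$ large enough in terms of $m$, our bounds match up to an absolute constant. In particular, the scheme can lose all accuracy within $O(\tol^{-1/2})$ steps on a problem where residual-time restarting still has relative error $O(\tol^{1/2})$. We also show that no step size restriction gives stability. For every $m\ge1$, $\delta>0$ and $\tol>0$, an open dense subset of the matrices with at least $m+1$ eigenvalues below $\pi^2/\delta^2$ admits initial data whose iterates pass every residual test and grow exponentially.
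\end{abstract}

\section{Introduction}
Trigonometric time integrators for oscillatory second order ordinary differential equations go back to Gautschi~\cite{Gautschi1961}. They became a tool for large systems once they were combined with Krylov subspace evaluation of matrix functions~\cite{HL1999}. With exact matrix functions, the two-step Gautschi cosine scheme reproduces the solution of $\bm y''=-A\bm y+\bm g$ for every step size. Its Krylov version was studied for Maxwell's equations in~\cite{BHV2006}, where the Krylov error is analyzed and unconditional stability is put forward as an advantage of the scheme.

Botchev, Knizhnerman and Schweitzer~\cite{BKS} control the Krylov error by a residual. They extend residual-time (RT) restarting~\cite{BK2020} to second order systems, and they show that a Gautschi scheme with the same residual control saves up to half of the matrix vector products. In one test problem, however, they observe signs of instability in this scheme and run it with a tighter tolerance~\cite[Section~4.1]{BKS}. They leave the accumulation of its Krylov errors as an open question~\cite[Section~5]{BKS}.

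Several related effects are known. Arbitrary perturbations of a St\"ormer or Chebyshev recurrence can accumulate quadratically~\cite{Henrici1962,MMS2018}. Trigonometric integrators are sensitive to additional forces when a frequency times the step size is close to a multiple of $\pi$~\cite{GSS1998,HL1999}. Closest in spirit to our work is Skeel's result~\cite{Skeel1993} that varying the step size can destabilize the leapfrog scheme however small the steps are; see also~\cite{LTS2014} for time-dependent coefficients. Energy drift caused by Arnoldi approximations is reported in~\cite{Koskela2017}.

These results do not settle the question, because here the perturbation cannot be chosen. The matrix and the step size are constant, and the Lanczos error is determined by the current iterate. The Lanczos process also counteracts growth: an eigencomponent that starts to dominate attracts a Ritz value and is then propagated almost exactly. One might therefore hope for a much better bound than the one for arbitrary perturbations, or even for stability.

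We show that, in the worst case, neither hope is justified. We construct solutions of the nonlinear Lanczos recurrence in which the Ritz values move periodically and this motion feeds energy into all $m+1$ eigencomponents at the same rate. To our knowledge, no exponentially growing solutions of the residual-controlled scheme were known.

Section~\ref{sec:results} gives the upper bounds and states the main results. In Section~\ref{sec:analysis} we reduce the scheme to coupled scalar recurrences and prove instability for an open dense set of matrices. The examples that attain the upper bounds are built in Section~\ref{sec:examples}, and Section~\ref{sec:concl} draws conclusions. Three technical lemmas are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean and the spectral norm and $f[z_0,\dots,z_l]$ for divided differences, with repeated nodes allowed.

\section{Krylov errors in the Gautschi cosine scheme}\label{sec:results}
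\subsection{Problem setting}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and consider
\begin{equation}\label{ivp}
\bm y''(t)=-A\bm y(t)+\bm g,\qquad \bm y(0)=\bm u,\quad \bm y'(0)=\bm v.
\end{equation}
Every solution is bounded. Put
\[
f_s(\lambda)=\frac{1-\cos(s\sqrt\lambda)}{\lambda},
\]
which is $\frac12s^2\psi(s^2\lambda)$ in the notation of~\cite{BKS}. In time step $k$, we carry out $m$ Lanczos steps with the starting vector $\bm w_k=\bm g-A\bm y_k$. They give an orthonormal basis $V_m$, the matrix $H_m=V_m^TAV_m$, and the approximation $\bm a_k(s)=\|\bm w_k\|V_mf_s(H_m)\bm e_1$ to $f_s(A)\bm w_k$. The scheme of \cite[Section~2.5]{BKS}, in two-step form, is
\begin{equation}\label{scheme}
\bm y_{k+1}-2\bm y_k+\bm y_{k-1}=2\bm a_k(\delta),\qquad k\ge1.
\end{equation}
The residual and its size are
\[
\bm r_k(s)=-A\bm a_k(s)+\bm w_k-\bm a_k''(s),\qquad \rho_k=\max_{0\le s\le\delta}\|\bm r_k(s)\|.
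\]
We assume exact arithmetic. If the Lanczos process terminates early, then $\bm a_k$ is exact and $\rho_k=0$. The starting values $\bm y_0=\bm y(0)$ and $\bm y_1=\bm y(\delta)$ are exact, so all errors come from~\eqref{scheme}.

Following \cite[Section~2.4]{BKS}, we measure the residual relative to the starting vector. A run is called \emph{admissible} if
\begin{equation}\label{test}
\rho_k\le\tol\,\|\bm w_k\|\qquad\text{for all }k\ge1.
\end{equation}
With this test, the step repair of~\cite{BKS} is never invoked in an admissible run. We regard $\delta$ as given and do not model the initial step size selection. The worst-case growth rate is
\[
\Gamma_m(\tau,\tol)=\sup\ \limsup_{k\to\infty}\frac1k\log\|\bm w_k\|,
\]
where the supremum is over all admissible runs, in any dimension, with $\delta\|A\|^{1/2}\le\tau$.

Replacing $(A,\bm g,\bm v,\delta)$ by $(\delta^2A,\delta^2\bm g,\delta\bm v,1)$ leaves $\bm y_k$ and $\rho_k/\|\bm w_k\|$ unchanged. We therefore take $\delta=1$ in all proofs concerning~\eqref{scheme}.

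\subsection{Upper bounds}
The two bounds in this subsection follow from standard perturbation arguments, cf.~\cite{Henrici1962,MMS2018}. Let
\[
E_k=\|A(\bm y_k-\bm y(k\delta))\|,\qquad W=\sup_{t\ge0}\|\bm g-A\bm y(t)\|.
\]

\begin{proposition}\label{pro:upper}
If $\delta\|A\|^{1/2}\le\tau$, then
\begin{equation}\label{quadratic}
E_k\le2\tau\sum_{l=1}^{k-1}(k-l)\rho_l .
\end{equation}
For an admissible run,
\begin{equation}\label{upper}
E_k\le W\Bigl(\cosh\bigl(k\sqrt{2\tau\,\tol}\bigr)-1\Bigr),
\qquad\text{and}\qquad
E_k\le W\bigl(e^{2k\tau\,\tol/\sin\tau}-1\bigr)\quad\text{if }\tau<\pi .
\end{equation}
\end{proposition}

\begin{proof}
The function $\bm d(s)=f_s(A)\bm w_k-\bm a_k(s)$ solves $\bm d''=-A\bm d+\bm r_k$ with zero initial data. Multiplying~\eqref{scheme} by $-A$ gives
\[
\bm w_{k+1}-2\cos(\sqrt A)\bm w_k+\bm w_{k-1}=2A\bm d(1)=2\sqrt A\int_0^1\sin\bigl((1-s)\sqrt A\bigr)\bm r_k(s)\,ds .
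\]
The vectors $\bm g-A\bm y(k)$ solve the homogeneous recurrence. Hence the right-hand side of step $l$ enters the error of step $k$ multiplied by $U_{k-l-1}(\cos\sqrt A)$, where $U_{j-1}(\cos\omega)=\sin(j\omega)/\sin\omega$. For $0<\omega\le\tau$ we have $|\omega U_{j-1}(\cos\omega)|\le j\tau$, which gives~\eqref{quadratic}.

In an admissible run, $\rho_l\le\tol\,(W+E_l)$. Induction in~\eqref{quadratic} then yields $W+E_k\le W\cosh(k\gamma)$, where $\cosh\gamma=1+\tau\,\tol$ and so $\gamma\le\sqrt{2\tau\,\tol}$. If $\tau<\pi$, then also $|\omega U_{j-1}(\cos\omega)|\le\tau/\sin\tau$, and the discrete Gronwall inequality gives the last bound.
\end{proof}

For comparison, RT restarting produces a $C^1$, piecewise smooth function $\tilde{\bm y}$ with the exact initial data. Its residual $\bm r=-A\tilde{\bm y}+\bm g-\tilde{\bm y}''$ satisfies
\begin{equation}\label{rttest}
\|\bm r(t)\|\le\tol\,\bigl(\|\bm g-A\tilde{\bm y}(t')\|+\|\tilde{\bm y}'(t')\|\bigr),
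\end{equation}
where $t'\le t$ is the initial time or the last restart time. Write $|\bm z|_t^2=\|\bm z'(t)\|^2+\|A^{1/2}\bm z(t)\|^2$.

\begin{proposition}\label{pro:rt}
Under~\eqref{rttest}, for any restart times,
\[
|\tilde{\bm y}-\bm y|_t\le\bigl(e^{t\,\tol\sqrt{1+\|A\|}}-1\bigr)\,|\bm y-A^{-1}\bm g|_0 .
\]
\end{proposition}

\begin{proof}
The quantity $\mathcal E=|\bm y-A^{-1}\bm g|_t$ is constant. The energy estimate shows that $\mathcal D(t)=\max_{s\le t}|\tilde{\bm y}-\bm y|_s$ is at most $\int_0^t\|\bm r(s)\|\,ds$. By~\eqref{rttest}, $\|\bm r(s)\|\le\tol\sqrt{1+\|A\|}\,(\mathcal E+\mathcal D(s))$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{Lower bounds and instability}
The exponent is linear in $\tol$ for RT restarting, whereas the first bound in~\eqref{upper} contains $\sqrt{\tol}$. Our main result shows that both exponents in~\eqref{upper}, and the threshold $\pi$ between them, are attained by the Lanczos process itself.

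\begin{theorem}\label{thm:rate}
Let $m\ge2$ and $\tau>0$. There is $\tol_0(m,\tau)>0$ such that, for $0<\tol\le\tol_0(m,\tau)$,
\begin{alignat*}{2}
c_{m,\tau}\,\tol&\le\Gamma_m(\tau,\tol)\le\frac{2\tau}{\sin\tau}\,\tol&\qquad&\text{if }\tau<\pi,\\
c_m\sqrt{\tau\,\tol}&\le\Gamma_m(\tau,\tol)\le\sqrt{2\tau\,\tol}&&\text{if }\tau\ge\pi,
\end{alignat*}
with positive constants depending only on their subscripts. Moreover, there is $\tau_m$ such that for $\tau\ge\tau_m$ the constant $c_m$ can be replaced by a positive absolute constant. The lower bounds are realized by matrices of order $m+1$.
\end{theorem}

The same examples show that the quadratic accumulation in~\eqref{quadratic} occurs. This remains true if the residual is tested in the absolute sense, $\rho_k\le\tol$, as it is in the pseudocode of~\cite{BKS}.

\begin{corollary}\label{cor:quad}
Let $m\ge2$, $\delta=1$ and $\bm g=0$. There are $c,C>0$, depending only on $m$, with the following property. For every sufficiently small $\tol$ there are a matrix $A$ of order $m+1$ with spectrum in $[\pi^2/(m+2)^2,\pi^2)$, initial data, and an index $1\le k\le C\,\tol^{-1/2}$ such that
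\[
\rho_l\le\tol\,\|\bm w_l\|\le\tol\quad(1\le l\le k),\qquad E_k\ge W\ge c\,k^2\,\tol .
\]
On the same problem, every approximation as in Proposition~\ref{pro:rt} has $\|A(\tilde{\bm y}(k)-\bm y(k))\|\le C\,\tol^{1/2}\,W$.
\end{corollary}

These examples have three clustered eigenvalues. Exponential growth at some positive rate needs no such structure.

\begin{theorem}\label{thm:generic}
Let $n>m\ge1$, $\delta>0$ and $\tol>0$. Let $\mathcal U$ be the set of symmetric positive definite $n\times n$ matrices with at least $m+1$ eigenvalues, counted with multiplicity, below $\pi^2/\delta^2$. For every $A$ in an open dense subset of $\mathcal U$ and every $\bm g$, there are $\bm u,\bm v$ for which the run is admissible and $\|\bm y_k\|$ grows exponentially.
\end{theorem}

\begin{remark}
The set $\mathcal U$ contains all positive definite matrices with $\delta^2\|A\|<4$, for which even the leapfrog scheme is stable. If $n>m+1$, it also contains matrices of arbitrarily large norm.
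\end{remark}

\section{Analysis of the Lanczos recurrence}\label{sec:analysis}
\subsection{Matrices of order $m+1$}
Let $\cC(\lambda)=\cos\sqrt\lambda$, an entire function.

\begin{lemma}\label{lem:sign}
If $l\ge1$ and $z_1,\dots,z_l\in[0,\pi^2]$, then $0<(-1)^l\,\cC[0,z_1,\dots,z_l]\le1/(2l)!$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ with distinct positive entries, and let $\chi(\lambda)=\prod_i(\lambda-\lambda_i)$. We describe $\bm w_k$ by
\[
x_i(k)=\chi'(\lambda_i)\,(\bm w_k)_i,\qquad p_i(k)=\frac{x_i(k)^{-2}}{\sum_{l=0}^mx_l(k)^{-2}},\qquad 0\le i\le m .
\]
The probability vector $p$ extends smoothly to the points where exactly one $x_i$ vanishes. Let $\theta(p)$ be the list of the $m$ zeros of the monic polynomial
\[
R_p(\lambda)=\sum_{i=0}^mp_i\,\frac{\chi(\lambda)}{\lambda-\lambda_i},
\]
and let $q_p$ be the polynomial of degree at most $m$ that interpolates $\cC$ at $0$ and $\theta(p)$. We put $p^0=(1,0,\dots,0)$ and $q=q_{p^0}$. Then $\theta(p^0)=(\lambda_1,\dots,\lambda_m)$, so $q$ does not depend on $\lambda_0$.

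The next lemma combines the interpolation property of Krylov approximations~\cite{Saad1992} with a classical formula for discrete orthogonal polynomials, cf.~\cite{dBG1978}. Following a restarted Lanczos iteration through its spectral weights goes back at least to Forsythe~\cite{Forsythe1968}; see~\cite{CST2026} for recent work.

\begin{lemma}\label{lem:red}
If at most one $x_i(k)$ vanishes, then, with $p=p(k)$,
\begin{gather}
x_i(k+1)+x_i(k-1)=2q_p(\lambda_i)\,x_i(k),\label{rec}\\
q_p(\lambda_i)=\cC(\lambda_i)+\kappa_i(p)\,p_i,\qquad \kappa_i(p)=-\lambda_i\chi'(\lambda_i)\,\cC[0,\theta(p),\lambda_i],\label{kappa}\\
\rho_k\le|x_0(k)|\max_{0\le s\le1}\bigl|f_s[\theta(p)]\bigr| .\label{res}
\end{gather}
\end{lemma}

\begin{proof}
We have $R_p(\lambda_i)=p_i\chi'(\lambda_i)$, and $h=p_ix_i^2$ does not depend on $i$. For $0\le l<m$ it follows that
\[
\bm w_k^TA^lR_p(A)\bm w_k=h\sum_i\frac{\lambda_i^l}{\chi'(\lambda_i)}=0 .
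\]
Thus $R_p$ is the $m$th monic orthogonal polynomial, and $\theta(p)$ are the Ritz values. Hence $\bm a_k(s)=Q_s(A)\bm w_k$, where $Q_s$ interpolates $f_s$ at $\theta(p)$. Since $1-\lambda Q_1(\lambda)=q_p(\lambda)$, we obtain~\eqref{rec}. Equation~\eqref{kappa} is the interpolation error formula.

The polynomial $1-\lambda Q_s-\partial_s^2Q_s$ has degree at most $m$ and vanishes at $\theta(p)$. Comparing leading coefficients gives $\bm r_k(s)=-f_s[\theta(p)]R_p(A)\bm w_k$. By the minimum property of monic orthogonal polynomials, $\|R_p(A)\bm w_k\|\le\|R_{p^0}(A)\bm w_k\|=|x_0(k)|$.
\end{proof}

Integration over a large circle gives
\begin{equation}\label{contour}
\cC[0,\theta(p),\lambda]=\frac1{2\pi\ii}\oint\frac{\cC(z)\,dz}{zR_p(z)(z-\lambda)} .
\end{equation}
So this divided difference is analytic in $\lambda$ and in the coefficients of $R_p$. Likewise, $f_s[\theta(p)]$ is analytic in $s$ and in these coefficients.

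\subsection{Complex amplitudes}
In our examples $p$ is close to $p^0$ most of the time. We therefore measure each component against its frequency at $p=p^0$. Let
\begin{equation}\label{freq}
\omega_j=\sqrt{\lambda_j}\quad(1\le j\le m),\qquad \cos\omega_0=q(\lambda_0),
\end{equation}
and assume that all $\omega_i$ are real with $\sin\omega_i\ne0$. Note that in general $\omega_0\ne\sqrt{\lambda_0}$. As in the method of averaging~\cite{SVM2007}, define $Z_i(k)\in\mathbb C$ by
\[
x_i(k)=\Imag Z_i(k),\qquad x_i(k-1)=\Imag\bigl(e^{-\ii\omega_i}Z_i(k)\bigr).
\]
With the $\pi$-periodic function $S(\xi)=e^{-\ii\xi}\sin\xi$, recurrence~\eqref{rec} becomes
\begin{equation}\label{zeta}
Z_i(k+1)=e^{\ii\omega_i}Z_i(k)\bigl(1+\zeta_i(k)\bigr),\qquad
\zeta_i(k)=2\,\frac{q_{p(k)}(\lambda_i)-\cos\omega_i}{\sin\omega_i}\,S\bigl(\arg Z_i(k)\bigr).
\end{equation}
We shall choose a period $N$ and reference frequencies $\omega_i^*\in(2\pi/N)\Zz$. As long as $|\zeta_i|<1$,
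\begin{equation}\label{Delta}
Z_i(k)=Z_i(0)\,e^{\ii k\omega_i^*+\Delta_i(k)},\qquad
\Delta_i(k)=\sum_{l=0}^{k-1}\Bigl(\ii(\omega_i-\omega_i^*)+\log\bigl(1+\zeta_i(l)\bigr)\Bigr).
\end{equation}
The reference phases are $\xi_i(k)=\phi_i+k\omega_i^*$, where $\phi_i=\arg Z_i(0)$. Our aim is to solve
\begin{equation}\label{closing}
\Delta_0(N)=\dots=\Delta_m(N)=\gamma N\qquad\text{with real }\gamma>0 .
\end{equation}
The recurrence is homogeneous of degree one, so~\eqref{closing} implies $\bm w_{k+N}=e^{\gamma N}\bm w_k$ for all $k\ge0$. It then suffices to check~\eqref{test} for $0\le k<N$.

Prescribing $Z_i(0)$ starts the recurrence from $\bm w_{-1},\bm w_0$. In all our examples $\sin\sqrt{\lambda_i}\ne0$ for every $i$. The resulting $\bm y_0,\bm y_1$ are therefore exact values of a solution of~\eqref{ivp}, as required.

\subsection{Proof of Theorem~\ref{thm:generic}}
Let $\mathcal S=\{0<\lambda_0<\dots<\lambda_m<\pi^2\}$. We show that every nonempty open subset of $\mathcal S$ contains a nonempty open set of spectra with an admissible growing run. This yields an open dense subset of $\mathcal S$. The matrices whose $m+1$ smallest eigenvalues lie in it are open and dense in $\mathcal U$, and the run can be placed in the corresponding invariant subspace.

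\paragraph{Choice of frequencies.}
Write $\cC(\lambda_0)$ by Newton's formula with the nodes $0,\lambda_1,\dots,\lambda_m$ and remainder. The first term is $1$. By Lemma~\ref{lem:sign} and $\lambda_0<\lambda_j$, all other terms, including the remainder, are negative. Hence
\[
-1<\cC(\lambda_0)<q(\lambda_0)<1,
\]
and~\eqref{freq} defines $\omega_i\in(0,\pi)$. Since $q$ is not constant, $q'(\lambda_0)\ne0$ on an open dense subset of $\mathcal S$, and there $(\omega_0,\dots,\omega_m)$ are smooth local coordinates. In the given open set we can thus find such a point with coordinates $\omega_i^*\in(2\pi/N)\Zz$, where $N$ is a large odd prime. Then $\sin(k\omega_i^*)\ne0$ for $0<k<N$. With $b_j>0$, put
\[
\omega_i=\omega_i^*+\eps\nu_i/N,\qquad Z_0(0)=e^{\ii\phi_0},\qquad Z_j(0)=(\eps b_j)^{-1/2}e^{\ii\phi_j}\quad(j\ge1).
\]

\paragraph{Expansion in $\eps$.}
Suppose that $\sin\xi_j(k)\ne0$ for all $k$ and all $j\ge1$. In the variables $Z_i(k)/|Z_i(0)|$, the first $N$ steps depend smoothly on $(\eps,b,\phi,\nu)$, also near $\eps=0$, and
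\[
p_j(k)=\eps b_j\,\frac{\sin^2\xi_0(k)}{\sin^2\xi_j(k)}+O(\eps^2),\qquad j\ge1 .
\]
Inserting $R_p(z)=p_0R_{p^0}(z)\bigl(1+\sum_{j\ge1}\frac{p_j}{p_0}\frac{z-\lambda_0}{z-\lambda_j}\bigr)$ into~\eqref{contour} and~\eqref{kappa} gives
\[
q_p(\lambda_0)-q(\lambda_0)=\lambda_0\chi'(\lambda_0)\sum_{j\ge1}p_j\,\cC[0,\lambda_1,\dots,\lambda_m,\lambda_j]+O(\eps^2).
\]
Consequently $G_i=\Delta_i(N)/\eps$ extends smoothly to $\eps=0$, where
\begin{align*}
G_j&=\ii\nu_j+K_jb_j\sum_{k=0}^{N-1}\sin^2\xi_0(k)\,\bigl(\cot\xi_j(k)-\ii\bigr),\qquad j\ge1,\\
G_0&=\ii\nu_0+\sum_{j=1}^mL_jb_j\sum_{k=0}^{N-1}\frac{\sin^2\xi_0(k)}{\sin^2\xi_j(k)}\,S(\xi_0(k)).
\end{align*}
Here $K_j=2\kappa_j(p^0)/\sin\omega_j$ and $L_j=2\lambda_0\chi'(\lambda_0)\,\cC[0,\lambda_1,\dots,\lambda_m,\lambda_j]/\sin\omega_0$ are evaluated at $\omega=\omega^*$. By Lemma~\ref{lem:sign} they are nonzero, and all $L_j$ have the same sign. In particular, $\bar\nu=\sum_jL_j/K_j^2\ne0$.

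\paragraph{A nondegenerate solution at $\eps=0$.}
Consider $G_0=\dots=G_m=\bar\gamma$ as $2m+2$ real equations for the $2m+2$ unknowns $b,\phi,\bar\gamma$, with $\nu$ as a parameter. For a small $a>0$ choose $\nu_j=K_jN/2$ for $j\ge1$ and $\nu_0=\bar\nu/a^2$. Since $\sum_k\sin^2\xi_0(k)=N/2$, the equations $\Imag G_j=0$ say that $b_j=1$. In the other equations substitute
\[
\phi_0=\pi/2-at_0,\qquad \phi_j=at_j,\qquad \bar\gamma=\hat\gamma/a .
\]
Multiply the real parts by $a$ and the equation $\Imag G_0=0$ by $a^2$. For $t_1,\dots,t_m\ne0$, the resulting system extends smoothly to $a=0$. Only the terms with $k=0$ survive there, and they give
\[
\frac{K_j}{t_j}=\hat\gamma\quad(j\ge1),\qquad t_0\sum_j\frac{L_j}{t_j^2}=\hat\gamma,\qquad \sum_j\frac{L_j}{t_j^2}=\bar\nu .
\]
Eliminating $t_j=K_j/\hat\gamma$ turns the last equation into $\hat\gamma^2=1$. So $\hat\gamma=1$, $t_j=K_j$, $t_0=1/\bar\nu$ is a solution with invertible Jacobian. It persists for small $a>0$, with $\bar\gamma>0$ and $\sin\xi_j(k)\ne0$ for all $k$ and $j\ge1$. Fix such an $a$.

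\paragraph{Conclusion.}
By the implicit function theorem, \eqref{closing} is solvable with $\gamma=\eps\bar\gamma/N>0$ for all small $\eps>0$ and all $\nu$ in a fixed neighborhood of the chosen vector. For $0\le k<N$, uniformly in $\nu$, we have $|x_0(k)|\le2$ and $\|\bm w_k\|\ge c\,\eps^{-1/2}$ with $c>0$. By~\eqref{res}, the run is admissible once $\eps$ is small enough. Fix such an $\eps$. As $\nu$ varies, $\omega^*+\eps\nu/N$ fills an open set, which lies arbitrarily close to $\omega^*$. \qed

\section{Examples with the largest growth rate}\label{sec:examples}
Let $m\ge2$. To obtain fast growth with a small residual, we place the frequencies of components $0,1,2$ within $O(d)$ of one point $\omega^*$. This cluster receives only two Ritz values, so the relative residual is $O(d^2)$. The effect on the amplitudes is of order $d^2/\sin\omega_i$ per step, which becomes order $d$ when $\omega^*$ is a multiple of $\pi$. The work lies in making all $m+1$ amplitudes grow together.

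\subsection{Reference frequencies}
We use two families of data, in which $j=3,\dots,m$:
\[
\begin{array}{lllll}
\text{(I)}&P\ge1\text{ an integer},&\omega^*=\pi/P,&P_j=P+j,&\omega_j^*=\pi/P_j;\\[2pt]
\text{(II)}&P=1,&\omega^*=(2mM+1)\pi,&P_j=2,&\omega_j^*=(jM+\frac12)\pi .
\end{array}
\]
Here $M$ is a large integer. In both cases $P\omega^*\in\pi\Zz$ and $\omega_j^*\equiv\pi/P_j\pmod\pi$. Put
\[
\lambda^*=(\omega^*)^2,\quad \lambda_j^*=(\omega_j^*)^2,\quad
\theta^*=(\lambda^*,\lambda^*,\lambda_3^*,\dots,\lambda_m^*),\quad \Pi=\prod_{j=3}^m(\lambda^*-\lambda_j^*).
\]
Let $\bar q$ be the Hermite interpolant of $\cC$ at $0$ and $\theta^*$, and define
\[
\bar\mu=4\lambda^*(\bar q-\cC)''(\lambda^*)=-8(\lambda^*)^2\,\Pi\;\cC[0,\theta^*,\lambda^*],\qquad
K_j=\frac{2(\lambda_j^*-\lambda^*)(\bar q-\cC)'(\lambda_j^*)}{\sin\omega_j^*}\quad(j\ge3).
\]

\begin{lemma}\label{lem:data}
In case {\rm(I)}, $\bar\mu>-1$, $\bar\mu\ne0$, and $K_j\ne0$ for $j\ge3$. In case {\rm(II)}, $\bar\mu\to-1$ as $M\to\infty$, and for large $M$ we have $K_j\ne0$ for $j\ge3$ and
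\begin{equation}\label{Lambda}
\lambda^*\,\Pi\max_{0\le s\le1}|f_s[\theta^*]|<\Lambda
\end{equation}
with $\Lambda=1/\omega^*$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In case (I), set $\mu=\bar\mu$ and fix any $\Lambda$ satisfying~\eqref{Lambda}. In case (II), set $\mu=-1$. Let $N$ be a multiple of $2P\prod_jP_j$, and put
\[
d=\frac{2\pi}N,\qquad \eta=\begin{cases}1,&P=1,\\ d,&P\ge2.\end{cases}
\]
The reference frequencies of the cluster are
\[
\omega_i^*=\omega^*-ds_i\quad(i=0,1,2),\qquad (s_0,s_1,s_2)=(\ell_1\ell_2,\ \ell_2,\ \ell_1),\qquad \ell_j=jP+1 .
\]
All $\omega_i^*$ lie in $(2\pi/N)\Zz$, and
\begin{equation}\label{resonance}
\omega_0^*\equiv\ell_j\omega_j^*\pmod\pi,\qquad j=1,2 .
\end{equation}

Put $\sigma_1=s_1$ and $\sigma_2=s_2$. If $P\ge2$, put $\sigma_0=s_0$. If $P=1$, then $(s_0,s_1,s_2)=(6,3,2)$, and we let $\sigma_0$ be the root in $(3,\infty)$ of
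\begin{equation}\label{sigma}
\sigma^2+\mu(\sigma-3)(\sigma-2)=36 .
\end{equation}
It exists and is unique and simple, because $\mu\ge-1$ and the left-hand side equals $9$ at $\sigma=3$. For $i=0,1,2$ define
\[
K_i=\mu\prod_{l\le2,\ l\ne i}(\sigma_i-\sigma_l)\cdot\begin{cases}1/s_i,&P=1,\\ 1/\sin\omega^*,&P\ge2.\end{cases}
\]
Since $\sigma_0>\sigma_1>\sigma_2$, these numbers are nonzero and $K_1K_2<0$.

\subsection{The averaged equations}
We shall see that~\eqref{closing} is a small perturbation of the following system $\Phi=0$:
\begin{equation}\label{limit}
\begin{aligned}
\Phi_0&=2\ii\nu_0-2K_0\sum_{j=1}^2b_j|\sin\alpha_j|\,S(\alpha_j),\\
\Phi_j&=2\ii\nu_j+K_jb_j^2(\sin2\alpha_j-\ii)-1,&&j=1,2,\\
\Phi_j&=2\ii\nu_j+b_j^2(1-\ii\sgn K_j)-1,&&j\ge3 .
\end{aligned}
\end{equation}
The angle $\alpha_2$ is fixed, and the $2m+2$ real unknowns are $z=(\nu_0,\dots,\nu_m,b_1,\dots,b_m,\alpha_1)$.

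The imaginary parts determine $\nu$. To solve the real parts, write $\alpha_j=a_j\sgn K_j$ with $0<a_j<\pi/4$. They give $b_j=(|K_j|\sin2a_j)^{-1/2}$ for $j=1,2$ and $b_j=1$ for $j\ge3$. As $K_1K_2<0$, the remaining equation is
\[
|K_1|^{-1/2}\sin a_1\sqrt{\sin2a_1}=|K_2|^{-1/2}\sin a_2\sqrt{\sin2a_2}.
\]
The function $\sin a\sqrt{\sin2a}$ vanishes at $0$ and has positive derivative on $(0,\pi/4)$. For a fixed small $a_2$ there is therefore a simple root $a_1$. We obtain a zero $z^*$ of $\Phi$ with invertible Jacobian $J$, at which $0,\alpha_1,\alpha_2$ are distinct modulo $\pi$.

Choose a closed ball $\mathcal B$ about $z^*$ in the maximum norm, of radius $r$, on which these three angles stay distinct, all $b_j$ stay positive, and
\begin{equation}\label{ball}
\|z-z^*-J^{-1}\Phi(z)\|_\infty\le r/2 .
\end{equation}
In case (II), the system splits into one fixed block of six equations and copies of two fixed blocks of two equations. So $r$ and a bound for $\|J^{-1}\|_\infty$ can be taken to be absolute constants.

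\subsection{The matrix and the initial data}
Parameters are chosen in the following order. First comes a small $\eps>0$. In case (II) we then take $M$ so large that Lemma~\ref{lem:data} applies and $|\bar\mu-\mu|\le\eps$. Finally we take $d$ small.

All estimates are uniform in $z\in\mathcal B$ and $0\le k\le N$. The constants $c,C$ and the symbols $O(\cdot)$, $o(\cdot)$, which refer to $\eps\to0$, depend only on $m,P$ in case (I) and are absolute in case (II). The constant in $O_*(d)$ may also depend on $m$, $M$ and $\eps$. We take $d$ so small that all terms $O_*(d)$ are below $\eps^4$.

For $z\in\mathcal B$ put
\[
\omega_0=\omega_0^*+d\eta\eps\nu_0,\qquad \omega_j=\omega_j^*+d\eta\eps^2\nu_j,\qquad\lambda_j=\omega_j^2\quad(j\ge1).
\]
We determine $\lambda_0=(\omega^*-d\sigma)^2$ from $q(\lambda_0)=\cos\omega_0$. The interpolation error formula gives
\[
q(\lambda_0)=\cos(\omega^*-d\sigma)+\tfrac12d^2\bigl(\mu(\sigma-s_1)(\sigma-s_2)+O(\eps)\bigr),
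\]
where the error bound holds in $C^1$ on bounded intervals of $\sigma$. For $P\ge2$, division by $d\sin\omega^*$ turns the equation into $\sigma=s_0+O(\eps)$. For $P=1$, division by $d^2/2$ turns it into~\eqref{sigma} up to $O(\eps)$. In both cases there is a locally unique solution $\sigma=\sigma_0+O(\eps)$, which depends continuously on $z$.

This defines $A$. Its eigenvalues are distinct, lie in $(0,\lambda^*)$, and satisfy $\sin\sqrt{\lambda_i}\ne0$. From~\eqref{kappa},
\begin{equation}\label{Kprime}
K_i':=\frac{2\kappa_i(p^0)}{d\eta\sin\omega_i}=K_i+O(\eps)\quad(i\le2),\qquad
\frac{2\kappa_j(p^0)}{\sin\omega_j}=K_j+O_*(d)\quad(j\ge3).
\end{equation}
The initial data are $Z_0(0)=1$ and
\[
Z_j(0)=\frac{e^{\ii\phi_j}}{\eps b_j},\quad\phi_j=-\frac{\alpha_j}{\ell_j}\quad(j=1,2),\qquad
Z_j(0)=\sqrt{\frac{|K_j|}{d\eta}}\;\frac{e^{\ii\phi_j}}{\eps b_j},\quad\phi_j=\frac{\pi\sgn K_j}{4P_j}\quad(j\ge3).
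\]
By~\eqref{resonance}, $\xi_0(k)\equiv\ell_j\xi_j(k)+\alpha_j\pmod\pi$ for $j=1,2$. Since $0,\alpha_1,\alpha_2$ are distinct modulo $\pi$, there is $c>0$ such that
\begin{equation}\label{separation}
\text{for each $k$, at most one of }|\sin\xi_0(k)|,\ |\sin\xi_1(k)|,\ |\sin\xi_2(k)|\text{ is below }c .
\end{equation}
For $j\ge3$ we have $|\sin\xi_j(k)|\ge\sin(\pi/(4P_j))$ for all $k$.

\subsection{Averaging over one period}
For $j=1,2$, the weight $p_j(k)$ will be close to $F_j(\xi_j(k))$, where
\[
F_j(\xi)=\frac{\eps^2b_j^2\sin^2(\ell_j\xi+\alpha_j)}{\sin^2\xi+\eps^2b_j^2\sin^2(\ell_j\xi+\alpha_j)} .
\]
As $\sin\alpha_j\ne0$, the denominator is at least $c(\eps+|\sin\xi|)^2$.

\begin{lemma}\label{lem:int}
For $j=1,2$, uniformly on $\mathcal B$,
\begin{align*}
\frac1\pi\int_0^\pi F_j(\xi)S(\ell_j\xi+\alpha_j)\,d\xi&=\eps b_j|\sin\alpha_j|\,S(\alpha_j)+o(\eps),\\
\frac1\pi\int_0^\pi F_j(\xi)S(\xi)\,d\xi&=\tfrac12\eps^2b_j^2(\sin2\alpha_j-\ii)+o(\eps^2).
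\end{align*}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{pro:orbit}
Let $\eps$ be sufficiently small, with a threshold that depends on $m,P$ in case {\rm(I)} and is absolute in case {\rm(II)}. Then for all sufficiently small $d$ there is $z\in\mathcal B$ such that~\eqref{closing} holds with
\[
\gamma=\tfrac12\eps^2d\eta,\qquad\text{and}\qquad \rho_k\le C\Lambda d^2\,\|\bm w_k\|\quad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one time step.} Let $D_j=\eps+|\sin\xi_j(k)|$ for $j=1,2$, and $D=\min\{D_1,D_2\}$. We omit the argument $k$ and write $F_j$ for $F_j(\xi_j)$, so that $F_j=O(\eps^2D_j^{-2})$. Assume that
\begin{equation}\label{boot}
|\Delta_0(k)|\le\eps^{1/2},\qquad|\Delta_j(k)|\le\eps^{3/2}\quad(j\ge1).
\end{equation}
By~\eqref{separation}, at most one $x_i$ vanishes, so Lemma~\ref{lem:red} applies. For $j\ge3$ we have $p_j=p_0x_0^2/x_j^2=O_*(d)$. The polynomial
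\begin{equation}\label{Rdiff}
R_p(\lambda)-R_{p^0}(\lambda)=\sum_{j\ge1}p_j(\lambda_j-\lambda_0)\prod_{l\ne0,j}(\lambda-\lambda_l)
\end{equation}
therefore has coefficients $O_*(d)$. By~\eqref{contour}, replacing $p^0$ by $p$ changes each quotient in~\eqref{Kprime} by $O_*(d)$.

For $j=1,2$, let $\tilde p_j=x_0^2/(x_0^2+x_j^2)$. By~\eqref{boot},
\[
\eps b_j\,(x_j,\,x_0)=(\sin\xi_j,\ \eps b_j\sin\xi_0)+O(\eps^{3/2}),
\]
and the vector on the right has length at least $cD_j\ge c\eps$. Hence $\tilde p_j=F_j+O(\eps^{5/2}D_j^{-2})$. The identity $p_j=\tilde p_j(p_0+p_j)$ gives $0\le\tilde p_j-p_j\le\tilde p_1\tilde p_2+O_*(d)$. Since $\max\{D_1,D_2\}\ge c$, we conclude that
\[
p_j=F_j+O\bigl(\eps^{5/2}D_j^{-2}+\eps^4D^{-2}\bigr),\qquad 1-p_0=F_1+F_2+O(\eps^{5/2}D^{-2}).
\]
We insert this into~\eqref{zeta}, using $q_p(\lambda_0)-\cos\omega_0=\kappa_0(p)p_0-\kappa_0(p^0)$, $S(\arg Z_i)=S(\xi_i)+O(|\Delta_i|)$, and $|S(\xi_j)|\le D_j$ for $j=1,2$. The result is
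\begin{equation}\label{incr}
\frac{\zeta_i}{d\eta}=
\begin{cases}
-K_0'(F_1+F_2)S(\xi_0)+O(\eps^{5/2}D^{-2}),&i=0,\\
K_i'F_iS(\xi_i)+O(\eps^{5/2}D^{-1}),&i=1,2,\\
\eps^2b_i^2\sgn K_i\,\sin^2\xi_0\,(\cot\xi_i-\ii)+O(\eps^{5/2}D^{-1}),&i\ge3 .
\end{cases}
\end{equation}
In particular $\zeta_i=O(d\eta)$, so the same formulas hold with $\log(1+\zeta_i)$ in place of $\zeta_i$.

\emph{Step 2: proof of~\eqref{boot}.} Let $\langle\cdot\rangle$ be the mean over $0\le k<N$. For $j=1,2$, the greatest common divisor of $N$ and $N\omega_j^*/(2\pi)$ divides $2Ps_j$. Thus, modulo $2\pi$, the phases $\xi_j(k)$ cover an equispaced grid of mesh $O(d)$, each point equally often. For each of the periodic Lipschitz functions of $\xi_j$ used here, the mean therefore equals the integral mean up to $O_*(d)$. In particular,
\[
\langle D^{-1}\rangle=O(\log(1/\eps)),\qquad\langle D^{-2}\rangle=O(1/\eps).
\]
The right-hand side of~\eqref{incr} is $O(\eps^2D^{-2})$ for $i=0$ and $O(\eps^2D^{-1})$ for $i\ge1$. Also $Nd\eta\le2\pi$. So if~\eqref{boot} holds at all steps before $k\le N$, then~\eqref{Delta} gives
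\[
\Delta_0(k)=O(\eps),\qquad\Delta_j(k)=O(\eps^2\log(1/\eps))\quad(j\ge1).
\]
For small $\eps$ this implies~\eqref{boot} at step $k$. By induction, \eqref{boot} holds for $0\le k\le N$ and all $z\in\mathcal B$. It follows also that each $\Delta_i(N)$ is continuous in $z$.

\emph{Step 3: closing the orbit.} For $j\ge3$, the sequence $\cot\xi_j(k)$ has period $P_j$ and mean $\cot(P_j\phi_j)=\sgn K_j$. Shifting $k$ by $PP_j$ leaves it unchanged and multiplies the $N$-periodic sequence $e^{2\ii\xi_0(k)}$ by $e^{-2\ii ds_0PP_j}\ne1$. Hence $\langle e^{2\ii\xi_0}\cot\xi_j\rangle=\langle e^{2\ii\xi_0}\rangle=0$, and
\[
\langle\sin^2\xi_0\,(\cot\xi_j-\ii)\rangle=\tfrac12(\sgn K_j-\ii).
\]
The other means in~\eqref{incr} are given by Lemma~\ref{lem:int}, because $K_i'$ does not depend on $k$. Define
\[
\tilde\Phi_0=\frac{\Delta_0(N)-\pi\eta\eps^2}{\pi\eta\eps},\qquad
\tilde\Phi_j=\frac{\Delta_j(N)-\pi\eta\eps^2}{\pi\eta\eps^2}\quad(j\ge1).
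\]
Summing~\eqref{incr} over one period, we find $\tilde\Phi=\Phi+o(1)$ uniformly on $\mathcal B$. Indeed, the remainders in~\eqref{incr} contribute only $O(\eps^{1/2}\log(1/\eps))$. By~\eqref{ball}, for small $\eps$ the continuous map $z\mapsto z-J^{-1}\tilde\Phi(z)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a zero of $\tilde\Phi$. This is~\eqref{closing} with $\gamma=\pi\eta\eps^2/N=\frac12\eps^2d\eta$.

\emph{Step 4: the residual.} Let $0\le k<N$. By~\eqref{Rdiff}, $f_s[\theta(p)]\to f_s[\theta^*]$ uniformly as $d\to0$. Since $|x_0|\le2$, the bounds~\eqref{res} and~\eqref{Lambda} give $\rho_k\le2\Lambda/(\lambda^*\Pi)$. By~\eqref{separation}, one of $|x_1|,|x_2|$ is at least $c/\eps$, while $|\chi'(\lambda_j)|\le C\lambda^*\Pi d^2$ for $j=1,2$. Thus $\|\bm w_k\|\ge c/(\eps\lambda^*\Pi d^2)$, which proves the residual bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:quad}}
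\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bounds follow from~\eqref{upper} and $\|\bm w_k\|\le W+E_k$.

For the lower bounds, fix $\eps$ as in Proposition~\ref{pro:orbit}. Take the smallest multiple $N$ of $2P\prod_jP_j$ with $C\Lambda d^2\le\tol$. If $\tol$ is small enough, the proposition applies and $d\ge\frac12(\tol/(C\Lambda))^{1/2}$. The run is admissible, $\|A\|^{1/2}<\omega^*$, and the growth rate is $\gamma=\frac12\eps^2d\eta$.

If $\tau<\pi$, use case (I) with $P=\lceil\pi/\tau\rceil\ge2$. Then $\gamma=\frac12\eps^2d^2\ge c_{m,\tau}\tol$.

If $\tau\ge\tau_m$ with $\tau_m$ large enough, use case (II) with $M$ such that $\tau/2\le\omega^*\le\tau$. Then $\Lambda=1/\omega^*$, and $\eps$ and $C$ are absolute. Hence $\gamma\ge c\sqrt{\tau\,\tol}$ with an absolute $c>0$.

If $\pi\le\tau<\tau_m$, use case (I) with $P=1$. Then $\gamma\ge c\sqrt{\tol}\ge c\,\tau_m^{-1/2}\sqrt{\tau\,\tol}$ with $c=c(m)>0$.
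\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Use the last example, whose spectrum lies in the stated interval for small $d$. We write $\asymp$ for equality up to positive factors bounded above and below in terms of $m$, so that $\gamma\asymp d\asymp\tol^{1/2}$. Over the first period, the components of $\bm w_k$ are $O(d^{-2})$ for $i\le2$ and $O(d^{-1/2})$ for $i\ge3$. Together with Step~4 above, this gives $\|\bm w_k\|\asymp d^{-2}e^{\gamma k}$ for all $k\ge0$.

The exact oscillation through $x_i(0)$ and $x_i(1)$ has squared amplitude
\[
x_i(1)^2+\left(\frac{x_i(1)\cos\sqrt{\lambda_i}-x_i(0)}{\sin\sqrt{\lambda_i}}\right)^2 .
\]
For $i\ge1$ this is $|Z_i(1)|^2$. For $i=0$ it is $O(|Z_0(1)|^2)$, because $\cos\sqrt{\lambda_0}-\cos\omega_0=O(d^2)$ and $\sin\sqrt{\lambda_0}\asymp\sin\omega_0\asymp d$. Hence $W\asymp d^{-2}$.

There is thus an index $k\asymp1/\gamma$ with $\|\bm w_k\|\ge2W$, and so $E_k\ge W$. Scale the initial data so that $\max_{l\le k}\|\bm w_l\|=1$. Then $W\asymp1\asymp k^2\tol$, which proves the first assertion. Each eigencomponent of $A\bm y(t)$ has amplitude at most $W$, so $|\bm y|_0=O(W)$. The second assertion now follows from Proposition~\ref{pro:rt} and $k\,\tol=O(\tol^{1/2})$.
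\end{proof}

\section{Conclusions}\label{sec:concl}
For symmetric positive definite $A$ and a fixed number of Lanczos steps, we have found the following.
\begin{enumerate}
\item For $m\ge2$ and small tolerances, the adaptivity of the Lanczos process does not improve the order of the worst-case growth rate in the Gautschi scheme. This order changes from $\tol$ to $\sqrt{\tol}$ exactly when the bound on $\delta\|A\|^{1/2}$ reaches $\pi$.
\item The saving in matrix vector products over RT restarting has a price. For $m\ge2$, $\delta=1$ and fixed $\tau\ge\pi$, the residual test guarantees accuracy for only about $\tol^{-1/2}$ Gautschi steps. For RT restarting it does so over times of order $\tol^{-1}$.
\item The stability of the exact Gautschi scheme does not survive Lanczos evaluation, however small the step size and the relative tolerance are.
\end{enumerate}

These are worst-case statements. Our growing solutions start from special initial data, and we have not shown that they attract other solutions or that they cause the behavior observed in~\cite{BKS}. It would be interesting to know the growth for random initial data, and whether the unstable matrices of Theorem~\ref{thm:generic} have full measure in $\mathcal U$.

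\appendix
\section{Proofs of Lemmas~\ref{lem:sign}, \ref{lem:data} and~\ref{lem:int}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Starting from $\cC'(\lambda)=-\frac12\int_0^1\cos(t\sqrt\lambda)\,dt$, differentiation and integration by parts give Poisson's integral
\[
(-1)^l\cC^{(l)}(\lambda)=\frac1{2^{2l-1}(l-1)!}\int_0^1(1-t^2)^{l-1}\cos(t\sqrt\lambda)\,dt .
\]
For $0\le\lambda<\pi^2$ the integral is positive, since the weight is nonnegative and nonincreasing and $\int_0^a\cos(t\sqrt\lambda)\,dt>0$ for $0<a\le1$. The right-hand side is largest at $\lambda=0$, where it equals $l!/(2l)!$. The Hermite--Genocchi formula now gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
In case (I), $K_j$ is a nonzero multiple of $\cC[0,\theta^*,\lambda_j^*]$, which does not vanish by Lemma~\ref{lem:sign}. The same lemma shows that
\[
0<(-1)^m\bar\mu\le\frac{8\pi^{2m}}{(2m+2)!}.
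\]
So $\bar\mu>0$ for $m=2$, and $|\bar\mu|<1$ for $m\ge3$.

In case (II), fix $m$ and let $M\to\infty$. After division by $M^2$, the nodes $0,\lambda_3^*,\dots,\lambda_m^*,\lambda^*$ converge to distinct points. The interpolated values are bounded and $\cC'(\lambda^*)=0$, so $\bar q(M^2\,\cdot)$ has bounded coefficients. Thus $\bar q'=O(M^{-2})$ and $\bar q''=O(M^{-4})$ on $[0,\lambda^*]$. On the other hand,
\[
\cC''(\lambda^*)=\frac1{4\lambda^*},\qquad|\cC'(\lambda_j^*)|=\frac1{2\omega_j^*} .
\]
Hence $\bar\mu\to-1$, and $K_j\ne0$ for large $M$. Finally, $f_s=O(M^{-2})$ at the nodes $\theta^*$, and distinct nodes are a distance of order $M^2$ apart. The residue formula for divided differences gives
\[
\Pi\,f_s[\theta^*]=f_s'(\lambda^*)+O(M^{-4})=\frac{s\sin(s\omega^*)}{2(\omega^*)^3}+O(M^{-4})
\]
uniformly in $s\in[0,1]$, which implies~\eqref{Lambda}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
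Drop the index $j$, put $T(\xi)=\sin^2(\ell\xi+\alpha)$, and integrate over $(-\pi/2,\pi/2)$. We use dominated convergence. The argument allows $(b,\alpha)$ to converge along with $\eps\to0$, which gives uniformity by compactness.

In the first integral substitute $\xi=\eps t$. We have $F(\eps t)\le C/(1+t^2)$, and $F(\eps t)$ tends to $b^2\sin^2\alpha/(t^2+b^2\sin^2\alpha)$. The integral of this limit over $\mathbb R$ is $\pi b|\sin\alpha|$, which proves the first formula.

In the second integral, the imaginary part of the integrand is $-F(\xi)\sin^2\xi$. After division by $\eps^2$ it converges boundedly, for $\xi\ne0$, to $-b^2T(\xi)$, whose mean is $-b^2/2$. For the real part $F(\xi)\sin\xi\cos\xi$ we pair $\xi$ with $-\xi$. Since $T(\xi)-T(-\xi)=\sin2\alpha\sin2\ell\xi$,
\[
\frac{F(\xi)-F(-\xi)}{\eps^2b^2}\,\sin\xi\cos\xi
=\frac{\sin2\alpha\,\sin(2\ell\xi)\,\sin^3\xi\,\cos\xi}{\bigl(\sin^2\xi+\eps^2b^2T(\xi)\bigr)\bigl(\sin^2\xi+\eps^2b^2T(-\xi)\bigr)} .
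\]
This is at most $2\ell$ in modulus and tends to $\sin2\alpha\,\sin(2\ell\xi)\cot\xi$. The identity $\int_0^{\pi/2}\sin(2\ell\xi)\cot\xi\,d\xi=\pi/2$ completes the proof.
\end{proof}

\end{document}
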